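# SHARP CONSTANTS FOR GALERKIN PROPER ORTHOGONAL DECOMPOSITION OF FREELY DECAYING FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galerkin proper orthogonal decomposition (POD) is studied for unforced, linear, self-adjoint parabolic equations, a class that contains the circular Navier–Stokes flows in a disk. The basis is computed in the pivot space from the time-continuous trajectory. The mean square error in that space is shown to exceed the sum of the neglected eigenvalues by at most the factor $\min\{2\ell+1,\,3+\ln\kappa_\ell\}$, where $\ell$ is the rank and $\kappa_\ell$ is the condition number of the reduced stiffness matrix. Under a Weyl-type condition on the spectrum, the constant $2\ell+1$ is best possible for every $\ell$, and the logarithm has the optimal order. Both losses occur, along subsequences of ranks, for a Baire generic smooth initial value. The lower bounds persist for the backward Euler scheme on fine grids.

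**Key words.** proper orthogonal decomposition, lower bounds, quasi-optimality, stiffness matrix, total positivity

**AMS subject classifications.** 65M15, 65M60, 15B48

## 1. Introduction

The rank $\ell$ of a POD model is usually chosen by inspecting the sum $\Lambda_\ell$ of the neglected eigenvalues. This is the mean square distance of the trajectory from the POD space. The quantity one wants to control, however, is the mean square error $E_\ell$ of the Galerkin solution. We ask how large $E_\ell/\Lambda_\ell$ can be.

Kunisch and Volkwein [7] estimated the Galerkin error for a general equation of fluid dynamics posed in spaces $V\subset H$. When the basis is computed in $H$, their bound [7, Theorem 4.16] contains the norm $\|S\|_2$ of the POD stiffness matrix. In [7, Remark 4.17] they suggest that this factor cannot be avoided.

Later estimates replace it by other quantities. Those of Chapelle, Gariah, and Sainte-Marie [1] involve the norm of a projection, for which they have no general uniform bound. Singler [10] uses the weighted tail $\sum_{i>\ell}\lambda_i\|\psi_i\|_V^2$, whose weights are diagonal entries of $S$. Iliescu and Wang [4] obtain optimal order in $H$ with difference quotients and an assumption on the Ritz projection. Pointwise estimates in time are given in [3, 6], and the counterexamples in [6] concern that setting. To our knowledge, the true size of $E_\ell/\Lambda_\ell$ has not been determined even for the unforced heat equation.

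We determine it for the equation $y'+Ay=0$, with $A$ self-adjoint and snapshots distributed continuously over $(0,T)$, $T\le\infty$. First, we prove that

$$E_\ell\le\min\{2\ell+1,\ 3+\ln\kappa_\ell\}\,\Lambda_\ell ,$$

where $\kappa_\ell$ is at most a constant times $\|S\|_2$. Second, we construct examples, assuming that the ratio of consecutive eigenvalues of $A$ tends to one. They show that $2\ell+1$ is the exact worst case for every $\ell$. They also show that the worst case in terms of $S$ is asymptotically between $\pi^{-1}\ln\|S\|_2$ and $\ln\|S\|_2$; for $T=\infty$ the coefficient is exactly $1/\pi$. Third, under the same assumption, both rates of growth occur along subsequences for a generic smooth initial value. Hence $E_\ell\le C\Lambda_\ell$ is false even if $C$ may depend on the solution.

The examples include Navier–Stokes flows, so they limit every estimate by the eigenvalue tail alone in the class considered in [7]. The upper bounds are proved only for the linear unforced equation. They fail already for a constant force.

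Our arguments draw on the oscillation theory of Gantmacher and Krein [2] and on symmetric matrix scaling [9]. For $T=\infty$ the method coincides with balanced truncation of a symmetric system. It is known [8] that the $H_\infty$-error of the associated scalar transfer function then equals $2\Lambda_\ell$. That identity is the closest relative of our frequency estimates, but it concerns neither the error of the state nor finite $T$.

Sections 2 and 3 describe the equation and its POD basis. Upper bounds are proved in section 4 and lower bounds in section 5. Two lemmas are proved in the appendices.

## 2. Freely decaying flows

Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding. We write $a$ for the inner product of $V$ and fix $c_V$ with $\|v\|_H\le c_V\|v\|_V$. Let $A$ be the self-adjoint operator in $H$ defined by $a$. For $0\ne y_0\in V$ we consider

$$y'(t)+Ay(t)=0\quad(t>0),\qquad y(0)=y_0. \tag{2.1}$$

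Projecting $y_0$ onto the eigenspaces of $A$ gives

$$y(t)=\sum_{k=1}^d b_ke^{-\mu_kt}w_k,\qquad b_k>0,\quad 0<\mu_1<\mu_2<\cdots, \tag{2.2}$$

where $d\le\infty$, $Aw_k=\mu_kw_k$, and the $w_k$ are orthonormal in $H$. The following assumption is used only for the lower bounds.

(A) $\dim H=\infty$, and the ratio of consecutive distinct eigenvalues of $A$ tends to one.

By Weyl's law, (A) holds for the Dirichlet Laplacian on a bounded domain.

**Example 2.1.** Consider the unforced Navier–Stokes equations in the unit disk with no-slip boundary conditions. Let $H$ consist of the square integrable circular fields $v(r)\mathbf e_\theta$, and let $V=H\cap (H_0^1)^2$. For two such fields $u,u'$, the term $(u\cdot\nabla)u'$ points in the radial direction and has a radial profile, so it is a gradient. The nonlinearity therefore vanishes, both in the weak equation and in every Galerkin model on a subspace of $V$. What remains is (2.1) with the Stokes operator. Its eigenvalues on $H$ are proportional to the squared positive zeros of the Bessel function $J_1$, so (A) holds.

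Throughout, $\hat h(\zeta)=\int_0^\infty e^{-\zeta t}h(t)\,dt$. Spaces are complexified where necessary.

## 3. The POD method

### 3.1. The basis and the Galerkin model

Fix $T\in(0,\infty]$. As in [7, section 3.2], let

$$\mathcal Rz=\int_0^T\langle z,y(t)\rangle_H\,y(t)\,dt,\qquad z\in H.$$

This operator is nonnegative and of trace class in $H$, and it is bounded from $H$ to $V$. It has $d$ positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $H$-orthonormal eigenvectors $\psi_i\in V$.

For $1\le\ell<d$ put $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. The Galerkin solution $Y(t)\in V^\ell$ is defined by

$$\langle Y',v\rangle_H+a(Y,v)=0,\qquad\langle Y(0)-y_0,v\rangle_H=0\qquad\text{for all }v\in V^\ell. \tag{3.1}$$

We compare

$$E_\ell=\int_0^T\|y-Y\|_H^2\,dt\qquad\text{and}\qquad\Lambda_\ell=\sum_{i>\ell}\lambda_i .$$

Let $\nu_1\le\dots\le\nu_\ell$ be the eigenvalues of $S^\ell=(a(\psi_j,\psi_i))_{i,j\le\ell}$, and set

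$$\kappa_\ell=\nu_\ell/\nu_1\le c_V^2\|S^\ell\|_2 .$$

If $d<\infty$, the full stiffness matrix is $S=S^d$, and $\|S^\ell\|_2\le\|S\|_2=\mu_d$.

### 3.2. Two properties of the POD space

The first property holds for any trajectory.

**Lemma 3.1.** *If $P$ is a bounded projection of $V$ onto $V^\ell$, then*

$$\int_0^T\langle y-Py,y\rangle_H\,dt=\Lambda_\ell .$$

*Proof.* Expanding $Py$ in the POD basis gives

$$\int_0^T\langle Py,y\rangle_H\,dt=\sum_{i\le\ell}\langle P\mathcal R\psi_i,\psi_i\rangle_H=\sum_{i\le\ell}\lambda_i .$$

Subtract this from $\int_0^T\|y\|_H^2\,dt=\sum_i\lambda_i$. ∎

The second property is particular to (2.1). It allows us to discard the part of the trajectory after time $T$, whose distance from $V^\ell$ is not measured by $\Lambda_\ell$. For $s>0$ let $a_s=a+s\langle\cdot,\cdot\rangle_H$, and let $I-Q_s$ be the $a_s$-orthogonal projection onto $V^\ell$. The proof is given in Appendix A.

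**Lemma 3.2.** *The positive eigenvalues of $\mathcal R$ are simple. If $T<\infty$ and $s>0$, then*

$$a_s(Q_sz_-,Q_sz_+)\ge0,\qquad\text{where}\quad z_-=\int_0^Te^{st}y(t)\,dt,\quad z_+=\int_T^\infty e^{-st}y(t)\,dt .$$

*Remark* 3.3. The operator $\mathcal R\in\mathcal L(H,V)$ depends continuously on $y_0$. Hence the set $\{y_0:d>\ell\}=\{y_0:\lambda_{\ell+1}>0\}$ is open in $V$. On this set, simplicity shows that the vectors $\psi_i=\mathcal R\psi_i/\lambda_i$, $i\le\ell$, vary continuously in $V$, up to sign. It follows that $E_\ell$, $\Lambda_\ell$, and $\|S^\ell\|_2$ are continuous there.

## 4. Upper bounds

Choose an $H$-orthonormal basis $\phi_1,\dots,\phi_\ell$ of $V^\ell$ with $a(\phi_i,v)=\nu_i\langle\phi_i,v\rangle_H$ for all $v\in V^\ell$. Put $\vartheta_i=\langle y-Y,\phi_i\rangle_H$ on $(0,T)$. Then

$$E_\ell=\Lambda_\ell+\sum_{i=1}^\ell\|\vartheta_i\|_{L^2(0,T)}^2 . \tag{4.1}$$

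If $T<\infty$, we extend $\vartheta_i$ to $t>T$ by $\vartheta_i(T)e^{-\nu_i(t-T)}$.

**Lemma 4.1.** *For every $s>0$,*

$$\sum_{i=1}^\ell\frac1{2\pi}\int_{\mathbb R}\frac{s^2(\nu_i^2+\omega^2)}{\nu_i(s+\nu_i)(s^2+\omega^2)}\,|\hat\vartheta_i(\mathrm i\omega)|^2\,d\omega\le\Lambda_\ell . \tag{4.2}$$

*Proof.* Let $\varrho=Q_sy$ on $(0,T)$, extended by zero. For $0<t<T$ we have

$$\langle\varrho(t),y(t)\rangle_H=a_s\big(\varrho(t),Q_s(s+A)^{-1}y(t)\big),\qquad(s+A)^{-1}y(t)=\int_t^\infty e^{-s(\tau-t)}y(\tau)\,d\tau .$$

Splitting the last integral at $T$ and using Lemma 3.1, we obtain

$$\Lambda_\ell=\frac12\int_0^T\!\!\int_0^Te^{-s|t-\tau|}a_s(\varrho(t),\varrho(\tau))\,d\tau\,dt+a_s(Q_sz_-,Q_sz_+).$$

The last term is absent if $T=\infty$. Otherwise it is nonnegative by Lemma 3.2. Plancherel's theorem gives

$$\frac1{2\pi}\int_{\mathbb R}\frac{s}{s^2+\omega^2}\Big(\|\hat\varrho(\mathrm i\omega)\|_V^2+s\|\hat\varrho(\mathrm i\omega)\|_H^2\Big)d\omega\le\Lambda_\ell . \tag{4.3}$$

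Put $r_i=\langle\varrho,\phi_i\rangle_H$. By the definition of $Q_s$, $a(\varrho,\phi_i)=-sr_i$. Bessel's inequality for $\{\phi_i/\sqrt{\nu_i}\}$ in $V$ and for $\{\phi_i\}$ in $H$ yields

$$\|\hat\varrho\|_V^2+s\|\hat\varrho\|_H^2\ge\sum_{i=1}^\ell\frac{s(s+\nu_i)}{\nu_i}|\hat r_i|^2 . \tag{4.4}$$

By (2.1) and (3.1), $\vartheta_i(0)=0$ and $\vartheta_i'+\nu_i\vartheta_i=\nu_i\langle y,\phi_i\rangle_H-a(y,\phi_i)$ on $(0,T)$. As a functional of $y$, the right-hand side vanishes on $V^\ell$, so $y$ may be replaced by $\varrho$. Thus $\vartheta_i'+\nu_i\vartheta_i=(s+\nu_i)r_i$, and this holds for $t>T$ as well. Consequently,

$$|\hat r_i(\mathrm i\omega)|^2=\frac{\nu_i^2+\omega^2}{(s+\nu_i)^2}\,|\hat\vartheta_i(\mathrm i\omega)|^2 .$$

Together with (4.3) and (4.4), this proves (4.2). ∎

**Theorem 4.2.** *Let $y$ solve (2.1), and let $1\le\ell<d$.*

(a) *For every $T\in(0,\infty]$,*
$$E_\ell\le\min\{2\ell+1,\ 3+\ln\kappa_\ell\}\,\Lambda_\ell .$$

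(b) *If $T=\infty$, then also $E_\ell\le(6+\pi^{-1}\ln\kappa_\ell)\,\Lambda_\ell$.*

*Proof.* (a) Let $W(x)=\min\{x,1\}^2/(1+x)$. The weight in (4.2) is at least $W(s/\nu_i)$. Hence

$$\sum_{i=1}^\ell W(s/\nu_i)\,\|\vartheta_i\|^2_{L^2(0,T)}\le\Lambda_\ell\qquad\text{for all }s>0. \tag{4.5}$$

We have $\int_0^\infty W(x)\,dx/x=1$. For $x_0\le1\le x_1$,

$$\int_0^{x_0}W(x)\frac{dx}x=W(x_0)\int_0^1\frac{(1+x_0)u}{1+x_0u}\,du\le(2-2\ln2)\,W(x_0),$$

$$\int_{x_1}^\infty W(x)\frac{dx}x=W(x_1)\int_1^\infty\frac{1+x_1}{1+x_1u}\,\frac{du}u\le2\ln2\;W(x_1),$$

because the integrands in $u$ are largest for $x_0=1$ and $x_1=1$, respectively. Therefore, whenever $0<\sigma_0\le\nu\le\sigma_1$,

$$1\le(2-2\ln2)\,W(\sigma_0/\nu)+\int_{\sigma_0}^{\sigma_1}W(s/\nu)\frac{ds}s+2\ln2\;W(\sigma_1/\nu).$$

Combining this with (4.5) gives

$$\sum_{\sigma_0\le\nu_i\le\sigma_1}\|\vartheta_i\|^2_{L^2(0,T)}\le\Big(2+\ln\frac{\sigma_1}{\sigma_0}\Big)\Lambda_\ell . \tag{4.6}$$

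Apply (4.6) with $\sigma_0=\sigma_1=\nu_i$ for each $i$, and also with $\sigma_0=\nu_1$, $\sigma_1=\nu_\ell$. The two bounds follow from (4.1).

(b) Fix $\omega\ne0$ and give $V$ the equivalent inner product $a(v,v')+\omega^2\langle A^{-1}v,v'\rangle_H$, with norm $|\cdot|_\omega$. Let $I-Q$ be the corresponding orthogonal projection onto $V^\ell$. The function $z=(\mathrm i\omega+A)^{-1}y$ satisfies

$$z'=\mathrm i\omega z-y,\qquad z(0)=\hat y(\mathrm i\omega),\qquad\operatorname{Re}z=(A+\omega^2A^{-1})^{-1}y .$$

Hence $\frac d{dt}|Qz|_\omega^2=-2\langle Qy,y\rangle_H$, and Lemma 3.1 gives $|Q\hat y(\mathrm i\omega)|_\omega^2=2\Lambda_\ell$.

Let $\hat e=\hat y(\mathrm i\omega)-\hat Y(\mathrm i\omega)$. Then $a(\hat e,v)+\mathrm i\omega\langle\hat e,v\rangle_H=0$ for $v\in V^\ell$, and $\hat e-Q\hat y\in V^\ell$. The Cauchy–Schwarz inequality in the eigenbasis of $A$ yields

$$\big|\,\|\hat e\|_V^2+\mathrm i\omega\|\hat e\|_H^2\big|=\big|a(\hat e,Q\hat y)+\mathrm i\omega\langle\hat e,Q\hat y\rangle_H\big|\le\|\hat e\|_V\sqrt{2\Lambda_\ell}.$$

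It follows that

$$\omega^2\|\hat e\|_H^4\le2\Lambda_\ell\|\hat e\|_V^2-\|\hat e\|_V^4\le\Lambda_\ell^2 .$$

The frequencies $\nu_1\le|\omega|\le\nu_\ell$ therefore contribute at most $\pi^{-1}\Lambda_\ell\ln\kappa_\ell$ to $E_\ell$.

For $|\omega|<\nu_1$ use (4.2) with $s=\nu_1$, and for $|\omega|>\nu_\ell$ use it with $s=\nu_\ell$. In both cases the weight is at least its value at $|\omega|=s$, which is

$$\frac{\nu_i^2+s^2}{2\nu_i(s+\nu_i)}\ge\frac25 .$$

On these two ranges the $\vartheta_i$ contribute at most $5\Lambda_\ell$ in total. The component orthogonal to $V^\ell$ contributes at most $\Lambda_\ell$. ∎

The stiffness matrix can also be exchanged for the logarithm of the tail.

**Corollary 4.3.** *In the setting of Theorem 4.2(a),*

$$E_\ell\le\Big(4+\ln\frac{2c_V^2\|y_0\|_H^2}{\Lambda_\ell}\Big)\Lambda_\ell .$$

*Proof.* Use (4.6) with $\sigma_0=c_V^{-2}$ and $\sigma_1=2\|y_0\|_H^2/\Lambda_\ell$. Here $\sigma_1\ge\sigma_0$, because $\Lambda_\ell\le c_V^2\|y_0\|_H^2/2$.

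For the remaining indices put $\eta_i=\langle y,\phi_i\rangle_H$. Since $\mathcal R\phi_i\in V^\ell$,

$$\tfrac12\eta_i(0)^2\ge-\int_0^T\eta_i\eta_i'\,dt=a(\mathcal R\phi_i,\phi_i)=\nu_i\|\eta_i\|_{L^2(0,T)}^2 .$$

As $\vartheta_i=\eta_i-\eta_i(0)e^{-\nu_it}$, we get $\|\vartheta_i\|^2_{L^2(0,T)}\le2\eta_i(0)^2/\nu_i$. The indices with $\nu_i>\sigma_1$ thus contribute at most $\Lambda_\ell$ to (4.1). ∎

## 5. Lower bounds

### 5.1. An exact error formula

We reverse the usual order of construction. We first choose a Galerkin space, and then find an initial value for which it is the POD space. In this subsection and in Appendix B, $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

Let $r\ge2$, and let

$$0<\mu_1<\nu_1<\mu_2<\dots<\nu_{r-1}<\mu_r \tag{5.1}$$

be arbitrary. By interlacing, the residues of

$$F(\zeta)=\frac{\prod_{i<r}(\zeta+\nu_i)}{\prod_{k\le r}(\zeta+\mu_k)}=\sum_{k=1}^r\frac{p_k^2}{\zeta+\mu_k}$$

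are positive, and they sum to one. We fix the unit vector $p\in\mathbb R^r$ by requiring $(-1)^kp_k>0$.

Let $D=\operatorname{diag}(\mu_k)$, $\Pi=I-pp^{\mathsf T}$, and $D_p=\Pi D|_{p^\perp}$. By Cramer's rule, the eigenvalues of $D_p$ are the $\nu_i$. For $h\in L^2(0,\infty)$ define

$$\mathcal E_ph=hp+\theta,\qquad\theta'+D_p\theta=-h\,\Pi Dp,\quad\theta(0)=0 .$$

If $y'+Dy=0$ and $Y$ is the Galerkin solution on $p^\perp$, then

$$y-Y=\mathcal E_p(p^{\mathsf T}y). \tag{5.2}$$

The operator $\mathcal E_p$ is causal. It multiplies Laplace transforms by

$$\xi(\zeta)=p-(\zeta+D_p)^{-1}\Pi Dp=\frac{(\zeta+D)^{-1}p}{p^{\mathsf T}(\zeta+D)^{-1}p}. \tag{5.3}$$

The two expressions agree because both satisfy $\Pi(\zeta+D)\xi=0$ and $p^{\mathsf T}\xi=1$.

For every symmetric positive definite matrix $C$ there is an $x\in\mathbb R^r$ with

$$x_kp_k>0,\qquad x_k(Cx)_k=p_k^2\qquad(1\le k\le r). \tag{5.4}$$

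Indeed, one minimizes $\frac12x^{\mathsf T}Cx-\sum_kp_k^2\ln|x_k|$ over the open orthant containing $p$; compare [9]. With $B=\operatorname{diag}(x_k/p_k)$, condition (5.4) says that $BCBp=p$. When $C$ is the Gram matrix of the functions $e^{-\mu_kt}$, this makes $p$ a POD mode for the initial value $(x_k/p_k)_k$. We show in Appendix B that the alternating signs make it the last mode.

**Proposition 5.1.** *Let $x$ solve (5.4) for $C_{kl}=1/(\mu_k+\mu_l)$, and let $g=\sum_kx_ke^{-\mu_kt}$. Then $\|g\|=1$ and*

$$\|\mathcal E_pg\|^2=J:=\frac1\pi\int_0^\infty\sin2\varphi(\omega)\,\frac{d\omega}\omega ,$$

*where*

$$\varphi(\omega)=\sum_{k\le r}\arctan\frac\omega{\mu_k}-\sum_{i<r}\arctan\frac\omega{\nu_i}.$$

*The integrand is positive.*

*Proof.* We have $\|g\|^2=x^{\mathsf T}Cx=1$. Partial fractions and (5.4) give

$$|\hat g(\mathrm i\omega)|^2=\sum_{k,l}x_kx_lC_{kl}\Big(\frac1{\mu_k+\mathrm i\omega}+\frac1{\mu_l-\mathrm i\omega}\Big)=2\operatorname{Re}F(\mathrm i\omega)>0 .$$

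By (5.3),

$$|\xi(\mathrm i\omega)|^2=-\frac{\operatorname{Im}F(\mathrm i\omega)}{\omega\,|F(\mathrm i\omega)|^2}.$$

Since $F(\mathrm i\omega)=|F(\mathrm i\omega)|e^{-\mathrm i\varphi(\omega)}$, the product of the two expressions is $\sin2\varphi(\omega)/\omega$. Plancherel's theorem completes the proof. ∎

Widely spaced exponents will give the constant $2\ell+1$, and closely spaced ones the logarithm.

**Lemma 5.2.** *Let $\nu_k=\sqrt{\mu_k\mu_{k+1}}$ for $k<r$.*

(a) *If $q>1$ and $\mu_{k+1}/\mu_k\ge q^4$ for all $k<r$, then $J\ge(2r-1)(1-3/q)$.*

(b) *If $\ln(\mu_{k+1}/\mu_k)\le h$ for all $k<r$, then $\pi J\ge(1-h)\ln(\mu_r/\mu_1)-2$.*

*Proof.* (a) Denote the numbers in (5.1) by $a_1<\dots<a_{2r-1}$. Their consecutive ratios are at least $q^2$, so the intervals $(a_j/q,a_jq)$ are disjoint. On the $j$th interval put $v=\omega/a_j$.

The sum defining $\varphi$ is alternating with monotone terms. Hence $\varphi$ differs by at most $q^{-2}(v+1/v)$ from $\arctan v$ if $j$ is odd, and from $\pi/2-\arctan v$ if $j$ is even. The interval therefore contributes to $\pi J$ at least

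$$\int_{1/q}^q\Big(\frac{2v}{1+v^2}-\frac2{q^2}\Big(v+\frac1v\Big)\Big)\frac{dv}v\ge\pi-\frac8q .$$

(b) Let $\alpha(v)=\arctan(\omega e^{-v})$, so that $\int_{\mathbb R}|\alpha''|=1$. We have

$$2\varphi=\alpha(\ln\mu_1)+\alpha(\ln\mu_r)+\sum_{k<r}\big(\alpha(\ln\mu_k)-2\alpha(\ln\nu_k)+\alpha(\ln\mu_{k+1})\big).$$

The $k$th second difference is bounded in modulus by $h/2$ times the integral of $|\alpha''|$ over $(\ln\mu_k,\ln\mu_{k+1})$. Thus

$$\sin2\varphi\ge1-\Big|2\varphi-\frac\pi2\Big|\ge1-h-\frac{\mu_1}\omega-\frac\omega{\mu_r}.$$

Integrate over $(\mu_1,\mu_r)$ with respect to $d\omega/\omega$. ∎

### 5.2. Worst-case and generic initial values

The next lemma realizes the construction on the given time interval, arbitrarily close to a prescribed initial value. It is proved in Appendix B.

**Lemma 5.3.** *Let $u$ be a sum of $m\ge0$ eigenvectors of $A$ with distinct eigenvalues $\gamma_1,\dots,\gamma_m$. There is a constant $c$, depending only on $T$ and the $\gamma_j$, with the following property.*

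*Suppose that the $\mu_k$ in (5.1) are eigenvalues of $A$ exceeding all $\gamma_j$. Then there is a linear combination $v$ of associated eigenvectors such that $y_0=u+\varepsilon v$, $\varepsilon>0$, has $d=m+r$ and $\|S\|_2=\mu_r$. Moreover, for $\ell=d-1$,*

$$\lim_{\varepsilon\to0}\frac{E_\ell}{\Lambda_\ell}\ge(1-c\delta)J,\qquad\delta=2\sqrt{\frac r{\mu_1}}+9^r\sqrt{\frac{\mu_r}{\mu_1}}\;e^{-\mu_1T/2}.$$

Let $\Gamma(K)$ denote the supremum of $E_\ell/\Lambda_\ell$ over all $y_0$ and $\ell$ with $\ell<d<\infty$ and $\|S\|_2\le K$.

**Theorem 5.4.** *Assume (A), and let $T\in(0,\infty]$.*

(a) *For every $\ell\ge1$, the supremum of $E_\ell/\Lambda_\ell$ over all initial values with $d>\ell$ equals $2\ell+1$. Initial values with $d=\ell+1$ suffice.*

(b) *We have*
$$\frac1\pi\le\liminf_{K\to\infty}\frac{\Gamma(K)}{\ln K}\le\limsup_{K\to\infty}\frac{\Gamma(K)}{\ln K}\le1 .$$
*If $T=\infty$, the limit exists and equals $1/\pi$.*

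(c) *Let $Z$ be a Fréchet space, continuously embedded in $V$, in which the finite linear combinations of eigenvectors of $A$ form a dense subspace. For all $y_0$ in a dense $G_\delta$ subset of $Z$ we have $d=\infty$ and*

$$\limsup_{\ell\to\infty}\frac{E_\ell}{(2\ell+1)\Lambda_\ell}=1,\qquad\limsup_{\ell\to\infty}\frac{E_\ell}{\Lambda_\ell\ln\|S^\ell\|_2}\ge\frac1\pi .$$

Admissible spaces in (c) include $V$, $\bigcap_kD(A^k)$, and the Gevrey class $D(e^{\sqrt A})$.

*Proof.* All upper bounds follow from Theorem 4.2. For the lower bounds, fix $u$ as in Lemma 5.3. Given $\rho>1$ and $\sigma>0$, let $\mu_k$ be the least eigenvalue of $A$ with $\mu_k\ge\sigma\rho^{k-1}$, and put $\nu_k=\sqrt{\mu_k\mu_{k+1}}$. By (A), $\mu_k/(\sigma\rho^{k-1})\to1$ as $\sigma\to\infty$, uniformly in $k$. We make two choices of the parameters, and in both we take $\ell=m+r-1$.

First, fix $r\ge2$ and $q>4$, take $\rho=2q^4$, and let $\sigma\to\infty$. Then $\delta\to0$. For large $\sigma$ and all sufficiently small $\varepsilon$, Lemmas 5.2(a) and 5.3 give

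$$E_\ell/\Lambda_\ell>(2r-1)(1-4/q). \tag{5.5}$$

Taking $u=0$ and letting $q\to\infty$ proves (a).

Second, fix $0<h<1/2$, take $\rho=e^{h/2}$ and $\sigma=r^2$, and let $r\to\infty$. Again $\delta\to0$. Both $\ln\mu_r$ and $\ln(\mu_r/\mu_1)$ are asymptotic to $rh/2$. For every large $r$ and all sufficiently small $\varepsilon$, Lemmas 5.2(b) and 5.3 give

$$\frac{E_\ell}{\Lambda_\ell}>\frac{1-2h}\pi\ln\|S\|_2\ge\frac{1-2h}\pi\ln\|S^\ell\|_2 . \tag{5.6}$$

Since $\ln\mu_r\sim rh/2$, we can choose $r=r(K)$ with $\mu_r\le K$ and $\ln\mu_r\sim\ln K$. Letting $h\to0$ proves (b).

For (c) and $j\ge4$, let $U_j$ be the set of $y_0\in Z$ for which

$$E_\ell>(1-1/j)(2\ell+1)\Lambda_\ell\quad\text{for some }j\le\ell<d .$$

Define $U_j'$ in the same way by the inequality $E_\ell>(1/\pi-1/j)\Lambda_\ell\ln\|S^\ell\|_2$. Both sets are open by Remark 3.3.

For a given $u$, the number $m$ is fixed, while $r$, $q$, and $1/h$ may be taken arbitrarily large. Since $u+\varepsilon v\to u$ in $Z$, (5.5) and (5.6) show that $u$ lies in the closure of both sets. They are therefore dense. By Baire's theorem, $\bigcap_j(U_j\cap U_j')$ is a dense $G_\delta$ set. Its elements have $d=\infty$, and $\|S^\ell\|_2\to\infty$ by the min-max principle. This proves (c). ∎

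### 5.3. The backward Euler Galerkin method

Let $T<\infty$. Following [7], compute the POD basis in $H$ from snapshots on a grid $0=t_0<\dots<t_n=T$ with trapezoidal weights. Denote the resulting operator by $\mathcal R_n$ and its eigenvalues by $\lambda_i^n$. Let $Y_k$ be the backward Euler Galerkin solution on a second grid $0=\tau_0<\tau_1<\cdots$ ending at $T$, with trapezoidal weights $\beta_k$. The largest steps of the two grids are $\Delta t$ and $\Delta\tau$.

**Corollary 5.5.** *Let $y$ solve (2.1), and fix $\ell<d$. Then*

$$\lim_{\Delta t,\Delta\tau\to0}\frac{\sum_k\beta_k\|Y_k-y(\tau_k)\|_H^2}{\sum_{i>\ell}\lambda_i^n}=\frac{E_\ell}{\Lambda_\ell},$$

*without any coupling of the grids. In particular, assume (A) and let $y_0$ belong to the generic set of Theorem 5.4(c). Then there is no constant $C$, independent of $\ell$, such that for each $\ell$*

$$\sum_k\beta_k\|Y_k-y(\tau_k)\|_H^2\le C\sum_{i>\ell}\lambda_i^n+o(1)\qquad\text{as }\Delta t,\Delta\tau\to0 .$$

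*Proof.* Since $y\in C([0,T];V)$, we have $\mathcal R_n\to\mathcal R$ in $\mathcal L(H,V)$, and the traces converge. By simplicity, the first $\ell$ eigenvalues converge, and the eigenvectors converge in $V$ after a choice of signs. Hence the denominator tends to $\Lambda_\ell$.

The matrices and initial values of the reduced $\ell$-dimensional systems also converge. The backward Euler method converges uniformly on bounded sets of such data, so the numerator tends to $E_\ell$. ∎

The estimate in [7, Theorem 4.16] also contains the initial projection error, which Theorem 4.2 does not need. The lower bounds above concern estimates by the eigenvalue tail alone. When a force is present, the full factor $\|S\|_2$ is needed even if the initial term is retained.

**Example 5.6.** Assume (A) and $T<\infty$. Let $(\mu_1,w_1)$ and $(\mu,w)$ be normalized eigenpairs of $A$, with the first fixed and $\mu\to\infty$. The function

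$$y(t)=e^{-\mu_1t}w_1+\mu^{-1/2}w$$

solves $y'+Ay=\mu^{1/2}w$ and stays bounded in $W^{2,2}(0,T;V)$. Here $\|S\|_2=\mu$. Diagonalizing the $2\times2$ matrix of $\mathcal R$ gives $\psi_1=w_1\cos\alpha+w\sin\alpha$, where

$$\sqrt\mu\,\alpha\to\beta=\int_0^Te^{-\mu_1t}dt\Big/\int_0^Te^{-2\mu_1t}dt .$$

Moreover, $\Lambda_1+|\langle y_0,\psi_2\rangle_H|^2=O(1/\mu)$.

The Galerkin solution of rank one converges in $C([0,T];H)$ to $\eta w_1$, where $\eta'+(\mu_1+\beta^2)\eta=\beta$ and $\eta(0)=1$. Since $\eta\ne e^{-\mu_1t}$, the error $E_1$ has a positive limit. Thus, for some $c>0$ and all large $\mu$,

$$E_1\ge c\,\|S\|_2\big(\Lambda_1+|\langle y_0,\psi_2\rangle_H|^2\big).$$

## Appendix A. Proof of Lemma 3.2

We use the classical fact that $\det(e^{x_it_j})>0$ whenever both real sequences are strictly increasing [5]. By the integral form of the Cauchy–Binet formula, the kernel $G(\mu,\mu')=\int_0^Te^{-(\mu+\mu')t}dt$ then satisfies

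$$\det\big(G(x_i,x_j')\big)>0 \tag{A.1}$$

for strictly increasing sequences $(x_i)$ and $(x_j')$. These may be arbitrary real numbers if $T<\infty$, and are taken positive if $T=\infty$.

We work in the exterior powers of the closed span of the $w_k$ in (2.2). An element is called nonnegative if all its coordinates in the basis $w_{k_1}\wedge\dots\wedge w_{k_j}$, $k_1<\dots<k_j$, are nonnegative. In particular,

$$y(t_1)\wedge\dots\wedge y(t_j)\ge0\qquad\text{for }t_1>\dots>t_j\ge0. \tag{A.2}$$

**A.1. Simplicity.** This step is the argument of [2]. The matrix of $\mathcal R$ is $(b_kG(\mu_k,\mu_l)b_l)$. By (A.1), the compact self-adjoint operator $\bigwedge^\ell\mathcal R$ has strictly positive entries.

A maximizer of its Rayleigh quotient cannot have coordinates of both signs, because taking absolute values would increase the quotient. The eigenvalue equation then shows that none of its coordinates vanishes. Two such vectors cannot be orthogonal. Hence the largest eigenvalue $\lambda_1\cdots\lambda_\ell$ is simple, which implies $\lambda_\ell>\lambda_{\ell+1}$. After changing the sign of $\psi_1$ if necessary,

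$$\Psi=\psi_1\wedge\dots\wedge\psi_\ell\ge0 .$$

**A.2. The sign property.** Write $\mathbf y(t)=y(t_1)\wedge\dots\wedge y(t_\ell)$. The eigenvalue equation for $\Psi$ can be written in two ways:

$$\lambda_1\cdots\lambda_\ell\,\Psi=\int_{T>t_1>\dots>t_\ell>0}\langle\Psi,\mathbf y(t)\rangle\,\mathbf y(t)\,dt=\sum_{l_1<\dots<l_\ell}\Psi_{l_1\dots l_\ell}\;\mathcal Rw_{l_1}\wedge\dots\wedge\mathcal Rw_{l_\ell}.$$

The coefficients in both representations are nonnegative.

The first representation and (A.2) give $y(\tau)\wedge\Psi\ge0$ for $\tau\ge T$. Hence $z_+\wedge\Psi\ge0$.

The coordinates of $z_-$ are $b_kG(\mu_k,-s)$. Apply (A.1) with $(x_j')=(-s,\mu_{l_1},\dots,\mu_{l_\ell})$. The second representation then gives $z_-\wedge\Psi\ge0$.

Finally, the Schur complement formula and the Cauchy–Binet formula yield

$$\begin{aligned}\det(S^\ell+sI)\;a_s(Q_sz_-,Q_sz_+)&=\det\begin{pmatrix}a_s(z_-,z_+)&\big(a_s(z_-,\psi_j)\big)_j\\ \big(a_s(\psi_i,z_+)\big)_i&S^\ell+sI\end{pmatrix}\\&=\sum_{|L|=\ell+1}(z_-\wedge\Psi)_L\,(z_+\wedge\Psi)_L\prod_{k\in L}(\mu_k+s)\ \ge\ 0 .\end{aligned}$$

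The series converges absolutely because all the vectors involved belong to $V$. ∎

## Appendix B. Proof of Lemma 5.3

**B.1. The initial value.** Let $\mathcal P$ be the orthogonal projection in $L^2(0,\infty)$ onto the functions that vanish for $t>T$ and are orthogonal to every $e^{-\gamma_jt}$. For $z\in\mathbb R^r$ put $g_z=\sum_kz_ke^{-\mu_kt}$, and define a symmetric matrix $\tilde C$ by

$$z^{\mathsf T}\tilde Cz=\|\mathcal Pg_z\|^2 .$$

Let $\mathbf G$ be the Gram matrix in $L^2(0,T)$ of all $m+r$ exponentials, ordered by increasing decay rate. Then $\tilde C$ is a Schur complement of $\mathbf G$. It is positive definite, and $\tilde C^{-1}$ is the lower right block of $\mathbf G^{-1}$. By (A.1) and the cofactor formula,

$$(-1)^{k+l}(\tilde C^{-1})_{kl}>0. \tag{B.1}$$

Let $\tilde x$ solve (5.4) for $\tilde C$, and put $\tilde g=\mathcal Pg_{\tilde x}$. Then $\|\tilde g\|=1$. Set

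$$B=\operatorname{diag}(\tilde x_k/p_k),\qquad v=\sum_{k=1}^r(\tilde x_k/p_k)\,w_k,$$

where $w_k$ is a normalized eigenvector for $\mu_k$. For $y_0=u+\varepsilon v$ we have $d=m+r$ and $\|S\|_2=\mu_r$.

By (5.4), $(B\tilde CB)^{-1}p=p$. After conjugation by $\operatorname{diag}((-1)^k)$, this matrix has positive entries by (B.1), and $p$ becomes a positive vector. Perron's theorem shows that $1$ is its largest eigenvalue and is simple.

**B.2. The limit $\varepsilon\to0$.** In the coordinates (2.2), $\mathcal R=B_\varepsilon\mathbf GB_\varepsilon$. Here $B_\varepsilon$ is diagonal and consists of the coefficients of $u$ followed by $\varepsilon B$. Hence

$$\varepsilon^2\mathcal R^{-1}\to0\oplus(B\tilde CB)^{-1}.$$

It follows that $\Lambda_\ell/\varepsilon^2=\lambda_d/\varepsilon^2\to1$ and, with a suitable sign, $\psi_d\to(0,p)$.

Let $h_\varepsilon=\varepsilon^{-1}\langle y,\psi_d\rangle_H$ on $(0,T)$, extended by zero. Since $\mathcal P$ annihilates the restrictions of the $e^{-\gamma_jt}$ to $(0,T)$, we have $\mathcal Ph_\varepsilon\to\tilde g$. Also $\|h_\varepsilon\|^2=\lambda_d/\varepsilon^2\to\|\tilde g\|^2$. Therefore $h_\varepsilon\to\tilde g$.

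Formula (5.2), applied in $\mathbb R^d$, gives $\varepsilon^{-1}(y-Y)=\mathcal E_{\psi_d}h_\varepsilon$ on $(0,T)$. The multiplier (5.3) depends continuously on the unit vector, uniformly on the imaginary axis. To see this, multiply its numerator and denominator by $1+\zeta$. Both become continuous on the compactified axis, and the denominator has no zero there. We conclude that

$$\lim_{\varepsilon\to0}E_\ell/\Lambda_\ell=\|\mathcal E_p\tilde g\|_{L^2(0,T)}^2 . \tag{B.2}$$

**B.3. Exponential sums.** Put $\delta_1=2\sqrt{r/\mu_1}$ and $\delta_2=9^re^{-\mu_1T/2}$. Let $h$ be a scalar or vector valued linear combination of at most $2r$ functions $e^{-a_kt}$ with distinct $a_k\ge\mu_1$. We claim that

$$|\hat h(\gamma)|\le\delta_1\|h\|\quad(\gamma\ge0),\qquad\|h\|_{L^2(T,\infty)}\le\delta_2\|h\|. \tag{B.3}$$

The span of these exponentials has the orthonormal Takenaka–Malmquist basis $\{h_k\}$, given by

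$$\hat h_k(\zeta)=\frac{\sqrt{2a_k}}{\zeta+a_k}\prod_{l<k}\frac{\zeta-a_l}{\zeta+a_l}.$$

For $\gamma\ge0$ we have $|\hat h_k(\gamma)|^2\le2/\mu_1$. On the line $\operatorname{Re}\zeta=-\mu_1/2$, each factor of the product has modulus at most $3$. Plancherel's theorem on that line gives

$$\int_0^\infty e^{\mu_1t}h_k(t)^2\,dt\le2\cdot9^{k-1}.$$

Expanding $h$ in this basis and applying the Cauchy–Schwarz inequality proves (B.3).

**B.4. Comparison with Proposition 5.1.** On $(0,T)$, the function $h-\mathcal Ph$ is the projection of $h$ onto the span of the $e^{-\gamma_jt}$. On $(T,\infty)$ it equals $h$. Hence there is a $c_0\ge1$, depending only on $T$ and the $\gamma_j$, such that

$$\|h-\mathcal Ph\|\le c_0\Big(\max_j|\hat h(\gamma_j)|+\|h\|_{L^2(T,\infty)}\Big)\qquad\text{for all }h\in L^2(0,\infty). \tag{B.4}$$

The maximum is understood to be zero if $m=0$. We take $c=10c_0$ and may assume $c\delta<1$, since otherwise there is nothing more to prove.

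Let $x$ and $g=g_x$ be as in Proposition 5.1, and put $h=g_{\tilde x}-g$. By (B.3) and (B.4), $\|h-\mathcal Ph\|\le\|h\|/10$, and so $\|h-\mathcal Ph\|\le\|\mathcal Ph\|$. From (5.4),

$$\|\mathcal Ph\|^2-\langle h-\mathcal Ph,\,g-\mathcal Pg\rangle=(\tilde x-x)^{\mathsf T}(\tilde C\tilde x-Cx)=-\sum_kp_k^2\frac{(\tilde x_k-x_k)^2}{x_k\tilde x_k}\le0 .$$

Thus $\|\mathcal Ph\|\le\|g-\mathcal Pg\|$. Since $\tilde g-g=\mathcal Ph-(g-\mathcal Pg)$, we obtain

$$\|\tilde g-g\|\le2\|g-\mathcal Pg\|. \tag{B.5}$$

By the first formula in (5.3), $|\xi(\zeta)|^2=1+\sum_ic_i^2/|\zeta+\nu_i|^2$ for certain real numbers $c_i$. Hence $\mathcal E_p$ has norm $M=|\xi(0)|$, and $|\xi(\gamma_j)|\ge M/2$ because $\gamma_j<\nu_1$. The second formula gives

$$M^2=\frac{p^{\mathsf T}D^{-2}p}{(p^{\mathsf T}D^{-1}p)^2}\le\frac{\mu_r}{\mu_1}.$$

The function $e=\mathcal E_pg$ is an exponential sum with the $2r-1$ decay rates (5.1), and $\|e\|^2=J\ge\|g\|^2=1$. By (B.3),

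$$M|\hat g(\gamma_j)|\le2|\hat e(\gamma_j)|\le2\delta_1\sqrt J .$$

Combining this with (B.3)–(B.5), we find

$$M\|\tilde g-g\|\le2c_0\big(2\delta_1\sqrt J+M\delta_2\big)\le4c_0\delta\sqrt J .$$

Therefore

$$\|\mathcal E_p\tilde g\|_{L^2(0,T)}\ge\|e\|-\|e\|_{L^2(T,\infty)}-M\|\tilde g-g\|\ge(1-5c_0\delta)\sqrt J .$$

Squaring and using (B.2) proves the lemma. ∎
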